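\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\oracle{\mathcal{O}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\mathrm{weak}}
\newcommand\strong{\mathrm{strong}}

\title{Do backrun lotteries protect traders from price rings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a laminated batch, each market order meets a price set by the arbitrageur who holds the preceding slot. Macpherson bounded the resulting manipulation for arbitrageurs who act alone, and raised the question of price rings held together by repeated play or smart contracts. We answer it for smooth, frictionless markets with directionally biased order flow, where slots are drawn by a stake-weighted lottery after quotes are fixed. We assume that arbitrageurs discount alike and that each one, privately and independently with a fixed positive probability, refuses to collude.

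For stakes $w$, competitive manipulation is of order $\|w\|_2^2$. We show that the worst expected manipulation over all equilibria of all voluntary collusive arrangements is an explicit constant times $\|w\|_{4/3}^2$ without side payments, and the same constant times $\|w\|_2$ with unsubsidised side payments. Both formulas have error $O(\|w\|_2^2)$, uniformly in the number of players. If quotes are published, plain repeated play reaches the first level from the second batch on, at any fixed discount factor. If stake is dispersed, a single contract reaches the second in dominant strategies. Finally, obliging each arbitrageur to honour his quote to the next makes manipulation exponentially small in $1/\|w\|_2^2$, without any price oracle.
\end{abstract}

\begin{quote}
\emph{People of the same trade seldom meet together, even for merriment and diversion, but the conversation ends in a conspiracy against the public, or in some contrivance to raise prices.}

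\hfill Adam Smith, \emph{The Wealth of Nations}, I.x.
\end{quote}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A venue that relies on arbitrage for its prices relies on arbitrageurs not to cooperate. Public blockchains are an uncomfortable place to make this assumption. The same firms meet every few seconds and can inspect one another's conduct. They can also have an agreement, with its payments and threats, enforced by a smart contract \cite{hall,landis}. A guarantee of execution quality that holds only for a single round of non-cooperative play says little about such a market.

How much of the guarantee is left when arbitrageurs may organise themselves as they please?

\subsection{Rings in the arbitrage market}

\paragraph{Laminated batches}
We work in the model of Macpherson \cite{mac}. Market orders alternate with arbitrage slots, and the holder of a slot moves the venue to a price of his choosing. He may \emph{pass through} the price $p_\oracle$ of a deep reference market. Or he may pay to distort the price against the next order, which enlarges the backrun in the next slot. If slots are drawn by lottery, an arbitrageur with stake $w_i$ collects that backrun with probability $w_i$, and his dominant strategy is a distortion roughly proportional to $w_i$. Average manipulation is then governed by the Herfindahl index
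\[
H=\sum_i w_i^2=\|w\|_2^2 .
\]

\paragraph{Price rings}
The final section of \cite{mac} suggests two ways in which this conclusion might fail: trigger strategies over many batches, and commitments made through smart contracts. It leaves both open. The danger is real, because a small distortion has a second order cost to its author and a first order benefit to his successor. If everyone is known to be willing to collude, decentralisation does not make manipulation vanish (Remark \ref{no-holdouts}).

\paragraph{Holdouts}
We therefore suppose that each arbitrageur is, with probability $\eps$, a \emph{holdout}: he joins no agreement and plays the dominant strategy of a single batch. A holdout need not be honest. He is simply the selfish arbitrageur of \cite{mac}. Anyone can pose as a holdout, and a ring cannot withhold a distorted price from him, since it does not know who will draw the next slot. A ring can thus retain a member only by making the general level of prices respond to his participation. Our task is to find the most that can be financed in this way.

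\subsection{Results}

Throughout, the liquidity curve is smooth, quotes and order sizes are bounded, and slots are drawn independently with probabilities $w$ after quotes are fixed. Order flow is exogenous, with mean relative price impact $\mu\neq0$ per slot. Types are private and independent, and $0<\eps<1$. We write the expected manipulation coefficient as
\[
\E\log(\hat p/p_\oracle)=-\mu\Lambda,
\]
where $\hat p$ is the price that an order meets, and call $\Lambda$ the \emph{manipulation level}. Without collusion, $\Lambda=H+O(\sum_iw_i^3)$.

A \emph{ring} is any Bayes--Nash equilibrium of any game built around a sequence of batches, in which the players discount alike and are free to behave as holdouts (Definition \ref{ring}). Messages, mediators and binding contracts are all allowed. Following the usage of \cite{mcafee}, a \emph{weak} ring makes no side payments. A \emph{strong} ring may make them, but cannot charge holdouts or draw an expected subsidy. Let $\Lambda_\weak(w)$ and $\Lambda_\strong(w)$ be the suprema of $\Lambda$ over the two classes.

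\begin{theorem}[The worst price rings, \ref{main}]
Under these assumptions, for every number of arbitrageurs and every stake vector,
\begin{align*}
\Lambda_\weak(w)&=\frac{(1-\eps)^{3/2}}{\eps^{1/2}}\Big(\sum_iw_i^{4/3}\Big)^{3/2}+O(H),\\
\Lambda_\strong(w)&=\frac{(1-\eps)^{3/2}}{\eps^{1/2}}\Big(\sum_iw_i^{2}\Big)^{1/2}+O(H).
\end{align*}
The implied constants depend only on the market, the order flow and $\eps$.
\end{theorem}

The error has the size of competitive manipulation, so the formulas are asymptotically exact whenever collusion matters by more than a constant factor. With $N$ equal stakes, the competitive rate $1/N$ becomes $1/\sqrt N$. With unequal stakes, competition, weak rings and strong rings can give three different rates (\S\ref{experience}).

The worst rings need very little machinery.

\begin{theorem}[Attainment, \ref{repeated} and \ref{sponsor}]
If all quotes are published after each batch, then at any fixed discount factor $\delta\in(0,1)$ the repeated game, with no messages, contracts or payments, has a perfect Bayesian equilibrium whose level in every batch after the first is at least $\Lambda_\weak(w)-O_\delta(H)$.

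If $H$ is small enough, a sponsor with no stake can offer a one-batch contract that is strictly dominant to join, earns him an expected profit, and has level at least $\Lambda_\strong(w)-O(H)$.
\end{theorem}

The proof also suggests a remedy. Say that quotes are \emph{firm} if the holder of each slot may trade a fixed quantity with his predecessor at the predecessor's price. This rule needs no knowledge of $p_\oracle$, and it costs nothing to an arbitrageur who passes through.

\begin{theorem}[Firm quotes, \ref{firm}]
With firm quotes of any fixed positive size, every ring, weak or strong, has level $O(e^{-a/H})$. The constant $a>0$ does not depend on the stakes or the ring.
\end{theorem}

The timing of the lottery is essential. An allocation that never gives anyone two slots is ideal for the non-cooperative theory. Yet if it leaks with probability $\pi$, a weak ring can reach level $\Omega(\sqrt\pi)$ however many arbitrageurs there are (Example \ref{leak}).

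\subsection{Related work}

\paragraph{Sandwiching}
The batch, its payoffs and its non-cooperative solution are from \cite{mac}. Later work examines sandwiches in private mempools \cite{gogol,lin} and against protected order flow \cite{heimbach}. There the issue is whether an attacker can profit from his own trades. In a ring, the two halves of a sandwich usually belong to different people.

\paragraph{Commitment attacks}
Hall-Andersen and Schwartzbach \cite{hall} formalise games with smart contracts. Landis and Schwartzbach \cite{landis} use such contracts to organise bidders against an auctioneer, and their attack tolerates a constant fraction of oblivious agents. Our upper bounds limit every attack of this kind on a backrun lottery.

\paragraph{Bad apples}
The closest results on repeated games are the anti-folk theorems of Sugaya and Wolitzky \cite{sw20,sw23}. They show that commitment types can destroy cooperation in large symmetric games, including public good games with targeted rewards. We take from them the use of holdouts and the deviation of imitating one, and their work already leads one to expect that rings fade when stakes are equal and numerous. The underlying bounds on individual influence go back to \cite{flp,alnajjar}. We add the exact leading term, equilibria that attain it, and arbitrary unequal shares. To our knowledge the $4/3$-norm law is new. It cannot be seen in a symmetric game, where it coincides with the law for strong rings.

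\paragraph{Public goods}
The free-rider problem under private information is studied in \cite{mailath,hellwig,xi}. In particular, the revenue that can be raised from $n$ agents grows like $\sqrt n$ \cite{xi}. Our law for strong rings is a counterpart of this fact, and our multipliers and the sponsor's payments follow the virtual valuation method \cite{guth}. Our one-batch price wars are Abreu's stick-and-carrot punishments \cite{abreu}. That the patience needed to sustain a public good need not grow with the group was observed by Pecorino \cite{pecorino}.

\subsection{Future directions}
\begin{itemize}
\item We take the stakes as given. Our bounds do not cover auctions in which a ring can buy particular slots, or lotteries that it can bias.
\item The upper bounds allow any monitoring, but our repeated game equilibrium uses the publication of all quotes. If only executed quotes are visible, the worst level may depend on patience.
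\item It would be useful to let order flow and liquidity react to past manipulation.
\end{itemize}

\section{Model}

\subsection{Markets}

A market is a $C^2$ function $\phi:U\to(0,\infty)$ on an open interval, with $\phi'<0$. It gives the marginal price at each liquidity depth. We choose the num\'eraire so that the reference price is $p_\oracle=\phi(x_\oracle)=1$. The \emph{opportunity cost} is
\[
C(s)=\int_{x_\oracle}^s(1-\phi(u))\,du .
\]
Moving the depth from $s$ to $s'$ and hedging on the reference market earns $C(s)-C(s')$.

\subsection{Game}

There are $N$ arbitrageurs with stakes $w_i>0$ summing to one. Each chooses a target depth $s_i$ in a compact interval $A\subset U$ with $x_\oracle$ in its interior. Nature then draws an initial depth $x_0$, orders $r_1,\dots,r_K$, and an allocation $\alpha:\{0,\dots,K\}\to[N]$. The $\alpha(k)$ have law $w$ and are independent of one another and of $(x_0,r)$. We assume that $x_0$ and the sets $A+r_k$ stay in a fixed compact subset of $U$. As in \cite{mac}, player $i$ earns
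\[
\sum_{k:\,\alpha(k)=i}\big[C(s_{\alpha(k-1)}+r_k)-C(s_i)\big],
\]
where the first term is read as $C(x_0)$ when $k=0$. Put
\[
\kappa=-\phi'(x_\oracle),\qquad \mu=\frac1{K+1}\sum_{k=1}^K\big(1-\E\phi(x_\oracle+r_k)\big),
\]
and assume $\mu\ne0$. We describe the depth $s=x_\oracle+\mu q/\kappa$ by the \emph{quote} $q$. Quotes range over a compact interval $I$ with $0$ in its interior, and $q=0$ is passthrough. Define
\begin{gather*}
c(q)=\frac{\kappa}{\mu^2}C(s),\qquad m(q)=-\frac{\log\phi(s)}{\mu},\\
g(q)=\frac{\kappa}{\mu^2(K+1)}\sum_{k=1}^K\E\big[C(s+r_k)-C(x_\oracle+r_k)\big].
\end{gather*}
Players $j$ and $i$ hold slots $k-1$ and $k$ with probability $w_jw_i$. So, up to an additive constant and a common positive factor, the expected payoff of $i$ is $w_iu_i$, where
\begin{equation}\label{payoff}
u_i(q)=\sum_jw_jg(q_j)-c(q_i)=h_i(q_i)+\sum_{j\ne i}w_jg(q_j),\qquad h_i=w_ig-c .
\end{equation}
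The function $c$ is $C^3$, the functions $g$ and $m$ are $C^2$, and
\begin{equation}\label{taylor}
c(q)=\tfrac12q^2+O(|q|^3),\qquad g(q)=q+O(q^2),\qquad m(q)=q+O(q^2).
\end{equation}
By compactness there are $c_0,L>0$ such that, on $I$,
\begin{equation}\label{global}
c(q)\ge\tfrac12c_0|q|^2,\qquad |g(q)|\le L|q|,\qquad |m(q)|\le L|q| .
\end{equation}

By \eqref{payoff}, any maximiser of $h_i$ is a dominant strategy. Fix one and call it $q_i^*$. Since $h_i(q_i^*)\ge h_i(0)=0$,
\begin{equation}\label{static}
|q_i^*|\le 2Lw_i/c_0,\qquad c(q_i^*)\le w_ig(q_i^*)\le 2L^2w_i^2/c_0 .
\end{equation}
For small $w_i$ the maximiser is therefore interior. It solves $c'(q)=w_ig'(q)$, which is the lamination equation of \cite{mac}, and so $q_i^*=w_i+O(w_i^2)$.

\subsection{Information structures}

\begin{definition}[Rings]\label{ring}
A \emph{ring game} consists of a finite or infinite sequence of batches, together with any other moves and signals, subject to the following.
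\begin{enumerate}
\item At the outset each player privately learns his type. Independently of the others, he is a \emph{holdout} with probability $\eps$ and \emph{strategic} otherwise. His type affects the game only through his own moves.
\item A holdout $i$ follows a fixed strategy under which he quotes $q_i^*$ in every batch. The strategic type is free to follow the same strategy.
\item The data $(x_0,r,\alpha)$ of each batch are independent of the types and of everything up to and including the fixing of that batch's quotes.
\item Player $i$ receives the average of his batch payoffs, under fixed weights $\beta_n\ge0$ that sum to one and are common to all players, plus a net side payment $\tau_i$. We measure $\tau_i$ in the units of $w_iu_i$.
\end{enumerate}
A \emph{ring} is a strategy profile of a ring game in which every strategic type plays a best response. It is \emph{weak} if the game has no side payments. It is \emph{strong} if the $\tau_i$ are integrable, $\tau_i\ge0$ whenever $i$ is a holdout, and $\E\sum_i\tau_i\le0$. Every weak ring is also strong.
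\end{definition}

Given a ring, sample a batch independently according to $\beta$ and let $q=(q_1,\dots,q_N)$ be its random vector of quotes. The \emph{level} of the ring is
\[
\Lambda=\E\sum_jw_jm(q_j).
\]
When everyone quotes $q_i^*$, the level is $H+O(\sum_iw_i^3)$. Here and below, implied constants may depend on $\phi$, $x_\oracle$, $A$, the order flow and $\eps$. They never depend on $N$, $w$ or the ring.

\subsection{Interpretation}

A positive level means that prices are low when sellers predominate and high when buyers do. The conditions on side payments say that a contract cannot take money from someone who has not signed it, and that nobody outside the ring funds it at an expected loss. Within these limits a contract may take over its members' quoting, hold deposits, and carry out threats that nobody would wish to carry out afterwards.

\begin{remark}[Sybil identities]
The $w_i$ are the stakes of beneficial owners. If an owner divides his stake among identities with different quotes, let $q_i$ be the quote of one of them, sampled in proportion to stake. Expected payoffs and levels are given by the same formulas, so all our upper bounds still hold.
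\end{remark}

\subsection{Solution}

We use only one deviation, that of behaving as a holdout from the start. Put
\[
v=\frac{1-\eps}{\eps},\qquad
\xi_i=\begin{cases}1&i\text{ strategic},\\-v&i\text{ a holdout},\end{cases}
\qquad G=\sum_jw_jg(q_j).
\]
The $\xi_i$ are independent, with mean $0$ and variance $v$.

\begin{lemma}[Ring inequalities]\label{ineq}
Let $\Delta_i=\E[\xi_iG]-\E c(q_i)+c(q_i^*)$. In a weak ring, $\Delta_i\ge0$ for every $i$. In a strong ring, $\sum_iw_i\Delta_i\ge0$.
\end{lemma}
\begin{proof}
For any integrable $X$,
\[
\E[\xi_iX]=(1-\eps)\big(\E[X\mid i\text{ strategic}]-\E[X\mid i\text{ a holdout}]\big).
\]
If the strategic type of $i$ follows the holdout strategy, then, because types are independent, play has the law it would have conditional on $i$ being a holdout. This deviation is unprofitable, so $\E[\xi_i(w_iu_i+\tau_i)]\ge0$.

The variable $c(q_i)-c(q_i^*)$ vanishes unless $\xi_i=1$, and $\E\xi_i=0$. Hence $\E[\xi_ic(q_i)]=\E c(q_i)-c(q_i^*)$, that is, $\E[\xi_iu_i]=\Delta_i$. This proves the first claim. In a strong ring $\xi_i\tau_i\le\tau_i$, so $w_i\Delta_i\ge-\E\tau_i$. Sum over $i$.
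\end{proof}

The next bound is explicit in $\eps$ and shows where the exponent $4/3$ comes from. Costs are quadratic in the quotes, and the incentives $\E[\xi_iG]$ that pay for them are square summable. Quotes are therefore controlled in $\ell^4$, whose dual is $\ell^{4/3}$.

\begin{proposition}\label{uniform}
For all $w$ and $\eps$,
\[
\E\sum_jw_j|m(q_j)|\le\frac{2L^2}{c_0}(1+\sqrt v)\cdot
\begin{cases}\|w\|_{4/3}^2&\text{in a weak ring},\\ \|w\|_2&\text{in a strong ring.}\end{cases}
\]
\end{proposition}
\begin{proof}
Let $a_i=(\E|q_i|^2)^{1/2}$. Both the left hand side and $(\E G^2)^{1/2}$ are at most $L\sum_jw_ja_j$.

In a weak ring, Lemma \ref{ineq} with \eqref{global} and \eqref{static} gives $\frac12c_0a_i^2\le\E[\xi_iG]+2L^2w_i^2/c_0$. Bessel's inequality gives $\sum_i(\E[\xi_iG])^2\le v\,\E G^2$, and H\"older's gives $\sum_jw_ja_j\le\|w\|_{4/3}\|a\|_4$. Taking $\ell^2$ norms over $i$ and using $\|w\|_4\le\|w\|_{4/3}$, we get
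\[
\tfrac12c_0\|a\|_4^2\le\sqrt v\,L\|w\|_{4/3}\|a\|_4+2L^2\|w\|_{4/3}^2/c_0 .
\]
Thus $y=c_0\|a\|_4/(L\|w\|_{4/3})$ satisfies $y^2\le2\sqrt v\,y+4$, whence $y\le2(1+\sqrt v)$. The first bound follows.

In a strong ring put $\bar a=(\sum_jw_ja_j^2)^{1/2}\ge\sum_jw_ja_j$. The variable $\sum_iw_i\xi_i$ has variance $vH$, and $\sum_iw_i^3\le H$. The lemma and Cauchy--Schwarz give
\[
\tfrac12c_0\bar a^2\le\sqrt v\,L\|w\|_2\,\bar a+2L^2\|w\|_2^2/c_0,
\]
and we conclude in the same way.
\end{proof}

In particular, with equal stakes manipulation vanishes as soon as $\eps N\to\infty$, even if holdouts own a vanishing share of the slots.

\paragraph{Multipliers}
To find the exact constant we weight the ring inequalities. With $S=\sum_iw_i^{4/3}$, set
\[
\lambda_i=\frac{w_i^{2/3}}{\sqrt{vS}}\quad\text{(weak case)},\qquad
\lambda_i=\frac{w_i}{\sqrt{vH}}\quad\text{(strong case)}.
\]
In either case put
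\[
t_i=w_i/\lambda_i,\qquad T=\sum_iw_it_i,\qquad \rho=H/T,\qquad Z=\sum_i\lambda_i\xi_i .
\]
In the weak case $t_i=\sqrt{vS}\,w_i^{1/3}$ and $T=\sqrt v\,\|w\|_{4/3}^2$. In the strong case $t_i=T=\sqrt v\,\|w\|_2=v\rho$. In both cases $\lambda_i,t_i=O(1)$ and
\begin{equation}\label{sums}
v\sum_i\lambda_i^2=1,\qquad \sum_iw_it_i\lambda_i=H,\qquad T^2\le\sum_iw_it_i^2\le vH .
\end{equation}
The last inequality is an equality in the strong case. In the weak case it is Chebyshev's sum inequality $(\sum_iw_i\cdot w_i^{1/3})(\sum_iw_i\cdot w_i^{2/3})\le\sum_iw_i\cdot w_i$. It follows that
\begin{equation}\label{small}
T\le v\rho,\qquad w_i\le\sqrt H\le\sqrt v\,\rho .
\end{equation}
The $\xi_i$ are independent, centred and bounded, and $\E Z^2=1$. Hence
\begin{equation}\label{moments}
\E Z^4=O(1),\qquad \E[(1+Z)^2\mid\xi_i=1]=(1+\lambda_i)^2+1-v\lambda_i^2=2+O(\lambda_i).
\end{equation}

\begin{proposition}\label{upper}
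Every weak or strong ring has $\Lambda\le(1-\eps)T+O(H)$, with the corresponding value of $T$.
\end{proposition}
\begin{proof}
In both cases $\sum_i\lambda_i\Delta_i\ge0$. Adding this sum to $\Lambda$ and using \eqref{static},
\[
\Lambda\le\sum_j\lambda_j\,\E\big[t_jm(q_j)+t_jZg(q_j)-c(q_j)\big]+O(H).
\]
When $j$ is a holdout, $\lambda_j$ times the bracket is at most $O(w_j^2(1+|Z|))$. These events contribute at most $O(H)$ in all.

When $j$ is strategic, \eqref{global} shows that the bracket is negative unless $|q_j|\le2Lt_j(1+|Z|)/c_0$. For such $q_j$, by \eqref{taylor}, it equals $t_j(1+Z)q_j-\frac12q_j^2+O(t_j^3(1+|Z|)^3)$. So it is always at most
\[
\tfrac12t_j^2(1+Z)^2+O\big(t_j^3(1+|Z|)^3\big).
\]
By \eqref{moments} and \eqref{sums}, these events contribute at most
\[
(1-\eps)\sum_jw_jt_j\big(1+O(\lambda_j+t_j)\big)=(1-\eps)T+O(H).\qedhere
\]
\end{proof}

\subsection{Extremal rings}\label{extremal}

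The last proof tells us what a worst ring should do. Member $j$ should quote about $t_j(1+Z)$, as though he were a lone arbitrageur with that stake. Here $Z$ measures by how much membership exceeds expectations. When $Z<-1$ the ring quotes in the traders' favour, which spoils the backruns of those who stayed out. We now adjust this rule so that it can be enforced.

Fix $\delta_0\in(0,1)$, on which constants in this subsection may also depend. Let $B_0=\frac12(\sup_I|g''|+\sup_I|c''|)$. Choose $b>0$ so that
\begin{equation}\label{b}
[-2b,2b]\subset I,\qquad g'\ge\tfrac12\ \text{ on }[-2b,2b],\qquad 32B_0b\le\delta_0(1-\eps).
\end{equation}
We assume for now that $\rho$ is below a sufficiently small constant $\rho_0$, which is chosen last. By \eqref{small} we then have $0<q_i^*<b$, $h_i'(q_i^*)=0$ and $w_i\le(1-\eps)/4$ for all $i$.

For a set $M\subseteq[N]$ of \emph{members}, put
\[
W(M)=\sum_{i\in M}w_i,\qquad Z(M)=\sum_{i\in M}\lambda_i-v\sum_{i\notin M}\lambda_i .
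\]
Let $\chi(M)$ be the point of $[0,1]$ nearest to $2W(M)/(1-\eps)-1$, and let $\psi(y)$ be the point of $[-b/2,b/2]$ nearest to $y$. Given $\theta\in[0,1]^N$, the \emph{ring rule} is
\begin{equation}\label{rule}
F(M)=\chi(M)(1+Z(M)),\qquad
q_j(M)=\begin{cases}q_j^*+\psi(\theta_jt_jF(M))&j\in M,\\ q_j^*&j\notin M.\end{cases}
\end{equation}
Now let $M$ be the random set of strategic players, so that $Z(M)=Z$. The expected gain per unit of stake from membership is
\[
J_i=\E\big[u_i(q(M\cup\{i\}))-u_i(q(M\setminus\{i\}))\big].
\]

\begin{lemma}\label{estimates}
Let $\bar\theta=\sum_jw_jt_j\theta_j/T$. There is a constant $B$, independent of $\theta$, such that
\begin{gather}
J_i\ge v\lambda_iT\Big(\bar\theta-B(\rho+t_i)-\frac{w_it_i}{T}\Big)-\theta_i^2t_i^2\big(1+B(\lambda_i+t_i)\big),\label{J}\\
\E\sum_jw_jm(q_j(M))\ge(1-\eps)\bar\theta\,T-BH.\label{level}
\end{gather}
\end{lemma}
\begin{proof}
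Fix $i$. Superscripts $+$ and $-$ denote evaluation at $M\cup\{i\}$ and $M\setminus\{i\}$. We treat the two parts of \eqref{payoff} separately, and note that $w_j=\lambda_jt_j=O(t_j)$.

\emph{The cost of membership.} We have $h_i'(q_i^*)=0$ and $-h_i''(q)=1+O(w_i+|q|)$, so
\[
h_i(q_i^*)-h_i(q_i^*+y)\le\tfrac12y^2\big(1+O(w_i+|y|)\big).
\]
The rule prescribes $|y|\le\theta_it_i|1+Z^+|$. By \eqref{moments} the expected cost is at most $\theta_i^2t_i^2(1+O(\lambda_i+t_i))$.

\emph{The response of the others.} Since $1+v=1/\eps$,
\[
F^+-F^-=\chi^-\lambda_i/\eps+(\chi^+-\chi^-)(1+Z^+).
\]
Here $\chi^+-\chi^-=O(w_i)=O(\lambda_it_i)$. Also $1-\chi=O(|W-(1-\eps)|)$, and $W(M)$ has mean $1-\eps$ and variance at most $H$. By \eqref{small}, both $1-\chi(M)$ and $1-\chi^-$ have $L^2$ norm $O(\rho)$. Therefore
\begin{equation}\label{jump}
\big\|F^+-F^--\lambda_i/\eps\big\|_{L^2}=O\big(\lambda_i(\rho+t_i)\big),\qquad \|F^+-F^-\|_{L^2}=O(\lambda_i).
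\end{equation}
The function $\gamma_j(f)=g(q_j^*+\psi(\theta_jt_jf))$ is Lipschitz, and almost everywhere
\[
\gamma_j'(f)=\theta_jt_j\big(1+O(t_j(1+|f|))\big).
\]
This holds also where $\psi$ is constant, because there $t_j|f|\ge b/2$. Integrate from $F^-$ to $F^+$. Since $\|F^\pm\|_{L^2}=O(1)$, Cauchy--Schwarz and \eqref{jump} give, for $j\ne i$,
\[
\E\big[\mathbf 1_{j\in M}\big(\gamma_j(F^+)-\gamma_j(F^-)\big)\big]=\theta_jt_j\lambda_i\big(v+O(\rho+t_i+t_j)\big).
\]
Multiply by $w_j$ and sum over $j\ne i$. We have $\sum_{j\ne i}w_jt_j\theta_j\ge\bar\theta T-w_it_i$ and $\sum_jw_jt_j^2\le v\rho T$, and \eqref{J} follows.

\emph{The level.} Since $\psi(y)=y+O(y^2)$,
\[
m(q_j(M))=\mathbf 1_{j\in M}\,\theta_jt_jF(M)+O\big(w_j+t_j^2F(M)^2\big).
\]
The bound on $1-\chi(M)$ gives $\E[\mathbf 1_{j\in M}F(M)]=(1-\eps)(1+\lambda_j)+O(\rho)$. Multiplying by $w_j$, summing, and using \eqref{sums} and $\rho T=H$, we obtain \eqref{level}.
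\end{proof}

\paragraph{Repeated play}
In the \emph{plain repeated game} the only moves are the quotes, all quotes are published after each batch, and $\beta_n=(1-\delta)\delta^{n-1}$.

\begin{theorem}[Rings without contracts]\label{repeated}
For every $w$ and every $\delta\in[\delta_0,1)$, the plain repeated game has a perfect Bayesian equilibrium in which every batch after the first has expected level at least
\[
(1-\eps)\sqrt v\,\|w\|_{4/3}^2-O(H),
\]
and the first has expected level $O(H)$ in absolute value.
\end{theorem}
\begin{proof}
Use the multipliers of the weak case. If $\rho\ge\rho_0$ then $T=O(H)$, and it suffices for everyone always to quote $q_i^*$. So assume $\rho<\rho_0$.

\emph{Choice of $\theta$.} Direct substitution gives
\[
v\lambda_iT=t_i^2,\qquad \frac{w_it_i}{T}=v\lambda_i^2,\qquad (v\lambda_i^2)^{3/2}=\frac{\sqrt v\,w_i^2}{T}\le\sqrt v\,\rho .
\]
Thus $\lambda_i=O(\rho^{1/3})$ and, by \eqref{small}, $t_i=O(\rho^{1/2})$. With $B'=2B+\sqrt v$, inequality \eqref{J} yields
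\[
J_i/t_i^2\ge\bar\theta-\theta_i^2-B'(\rho+\lambda_i+t_i).
\]
Take $\theta_i=1-\eta_i$, where
\[
\eta_i=D(\lambda_i+t_i)+D'\rho,\qquad D=B'+1,\qquad D'=2\big(D(1+v)+B'\big).
\]
For small $\rho_0$ we have $\eta_i\le\frac12$, so $\theta_i^2\le1-\frac32\eta_i$. By \eqref{sums}, $\bar\theta\ge1-(D(1+v)+D')\rho$. On substituting, the terms in $\rho$ cancel and we are left with
\begin{equation}\label{slack}
J_i\ge\big(\tfrac32D-B'\big)(\lambda_i+t_i)\,t_i^2\ge\lambda_it_i^2=w_i^2/\lambda_i .
\end{equation}
By \eqref{level}, the rule has level at least $(1-\eps)T-O(H)$.

\emph{Strategies.} In the first batch, strategic players quote $0$. Let $M$ be the set of players who did so. Holdouts never belong to it, as $q_i^*>0$. From then on, non-members quote $q_j^*$ and their conduct is ignored. If $W(M)\le(1-\eps)/2$, then $\chi(M)=0$, and members too quote $q_j(M)=q_j^*$ whatever happens.

Otherwise each later batch is one of \emph{peace}, in which members quote $q_j(M)$, or of \emph{war}, in which they quote $q_j^*-b$. The second batch is one of peace. Each subsequent batch is one of war exactly when some member departed from his prescribed quote in the batch before.

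\emph{Incentives after the first batch.} Both types of non-member behave alike, so beliefs play no role. A player whose conduct is ignored does best to quote $q_i^*$. It remains to consider a member $i$ when $W(M)>(1-\eps)/2$.

His prescribed quote is within $b$ of $q_i^*$, so in either state a deviation gains at most $B_0b^2$ in $u_i$. A single deviation turns the next batch from peace into war and changes nothing afterwards. The other members hold stake at least $(1-\eps)/4$, and each quotes at least $b/2$ lower in war than in peace. By \eqref{b}, the discounted loss is at least
\[
\delta\Big(\frac{(1-\eps)b}{16}-B_0b^2\Big)\ge\frac{\delta_0(1-\eps)b}{16}-B_0b^2\ge B_0b^2 .
\]
The one-shot deviation principle gives optimality after every history.

\emph{Incentives in the first batch.} The best alternative to quoting $0$ is to quote $q_i^*$ for ever. Compared with this, joining costs $(1-\delta)h_i(q_i^*)=O(w_i^2)$ and gains $\delta J_i\ge\delta_0w_i^2/\lambda_i$, by \eqref{slack}. Since $\lambda_i=O(\rho^{1/3})$, joining is better when $\rho_0$ is small. Finally, every quote in the first batch is $0$ or $q_i^*$, so its level is $O(H)$.
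\end{proof}

\begin{remark}[Holdouts are needed]\label{no-holdouts}
Suppose $\eps=0$ and all stakes are small. Let everyone be a member from the start, with peace quotes $q_j^*+b/2$. The same one-batch wars enforce these quotes. As $m$ is increasing, the level is at least $m(b/2)>0$ however large $N$ is.
\end{remark}

\paragraph{Contracts}
Consider next a single batch. The players simultaneously choose either to join a contract, which then quotes for them, or to stay out and submit a quote of their own. The contract may pay or charge its members, and a sponsor keeps the balance.

\begin{theorem}[Sponsored rings]\label{sponsor}
If $H$ is sufficiently small, there is a contract that is strictly dominant for every strategic player to join, gives its sponsor a positive expected profit, and has level at least
\[
(1-\eps)\sqrt v\,\|w\|_2-O(H).
\]
\end{theorem}
\begin{proof}
Use the multipliers of the strong case, for which $\rho=\sqrt{H/v}$ is small. We have
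\[
t_i=T=v\rho,\qquad \frac{w_it_i}{T}=w_i=O(\rho),\qquad \sum_iw_i\lambda_i=\rho .
\]
Take every $\theta_i$ equal to $\theta=1-D\rho$. Summing \eqref{J} with weights $w_i$ gives
\[
\sum_iw_iJ_i\ge T^2\big(\theta-\theta^2-O(\rho)\big),
\]
with an implied constant independent of $D$. This is positive when $D$ is a large constant and $D\rho\le\frac12$. By \eqref{level} the level is at least $(1-\eps)T-O(H)$.

When the set $M$ joins, let the contract quote according to \eqref{rule} and pay each $i\in M$ the possibly negative amount
\[
\tau_i(M)=w_i\big[u_i(q(M\setminus\{i\}))-u_i(q(M))\big]+\eta,\qquad 0<\eta<\frac1N\sum_jw_jJ_j .
\]
By \eqref{payoff}, the quotes of other non-members contribute the same amount to $i$'s payoff whether or not he joins. So whatever the others do, joining pays exactly $\eta$ more than the best way of staying out, which is to quote $q_i^*$. Holdouts pay nothing, and the sponsor's expected profit is $(1-\eps)(\sum_iw_iJ_i-N\eta)>0$.
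\end{proof}

\begin{theorem}[The worst price rings]\label{main}
Uniformly in $N$ and $w$,
\[
\Lambda_\weak(w)=(1-\eps)\sqrt v\,\|w\|_{4/3}^2+O(H),\qquad
\Lambda_\strong(w)=(1-\eps)\sqrt v\,\|w\|_2+O(H).
\]
\end{theorem}
\begin{proof}
Proposition \ref{upper} gives both upper bounds. For the weak lower bound, take $\delta_0=\frac12$ in Theorem \ref{repeated} and let $\delta\to1$. The strong lower bound is Theorem \ref{sponsor} when $H$ is small. Otherwise $\|w\|_2=O(H)$, and non-cooperative play suffices.
\end{proof}

\subsection{Trader experience}\label{experience}

The proof of Theorem \ref{main} uses nothing about $m$ except that it is $C^2$ and satisfies \eqref{taylor}. Relative to passthrough, an order $r$ that meets depth $s$ loses $C(s+r)-C(s)-C(x_\oracle+r)$. Replacing $m$ by $g-\frac K{K+1}c$, we find that the traders' worst expected loss per batch is $(K+1)\mu^2/\kappa$ times the expressions in Theorem \ref{main}.

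\begin{example}[Three stake distributions]
For fixed $\eps$, the worst levels have the following orders. In the last row one player has a small stake $\omega$, the rest is shared equally, and $N\to\infty$.
\begin{center}
\begin{tabular}{lccc}
\hline
Stakes & No collusion & Weak rings & Strong rings\\
\hline
$w_i=1/N$ & $N^{-1}$ & $N^{-1/2}$ & $N^{-1/2}$\\
$w_i\propto i^{-2/3}$ & $N^{-2/3}$ & $N^{-1/2}$ & $N^{-1/3}$\\
one large holder & $\omega^2$ & $\omega^2$ & $\omega$\\
\hline
\end{tabular}
\end{center}
With equal stakes, side payments add nothing to the leading term. With one large holder they account for the whole change of order: he is the only player with enough influence to be charged, and his payments buy distortions from everyone else.
\end{example}

\section{Generalisations}

\subsection{Firm quotes}

Rings are effective because small distortions are almost free. The venue can change this without knowing the reference price.

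\begin{definition}
Quotes are \emph{firm for size $z>0$} if, for $k=1,\dots,K$, the holder of slot $k$ may buy or sell up to $z$ units of the risky asset against the holder of slot $k-1$, at the price $\phi(s_{\alpha(k-1)})$. This trade does not touch the pool and is not open to liquidity traders. Holdouts exercise the option optimally.
\end{definition}

\begin{theorem}[Firm quotes]\label{firm}
Suppose quotes are firm for size $z$. Then in every weak or strong ring,
\[
\E\sum_jw_j|m(q_j)|=O(e^{-a/H}),
\]
where $a>0$ and the implied constant depend only on the market, the order flow, $\eps$ and $z$.
\end{theorem}
\begin{proof}
Optimal exercise transfers $z|\phi(s)-1|$ from the writer to the holder. Any other exercise amounts to optimal exercise followed by a gift from a strategic holder to the writer. We count such gifts as side payments. They sum to zero and are never made by holdouts, so the ring is strong. Payoffs now have the form \eqref{payoff} with $c+d$ and $g+d$ in place of $c$ and $g$, where
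\[
d(q)=\frac{K}{K+1}\cdot\frac{\kappa z}{\mu^2}\,|\phi(s)-1| .
\]
There are $d_0,L_1>0$ with $d(q)\ge d_0|q|$ and $|g(q)+d(q)|\le L_1|q|$ on $I$. We may assume that every $w_i<d_0/L_1$, since otherwise $H$ is bounded below and there is nothing to prove. Then $w_i(g+d)-(c+d)$ is negative away from $0$, so holdouts quote $q_i^*=0$.

Lemma \ref{ineq} did not use smoothness. With $X=\sum_jw_j|q_j|$ and $Y=\sum_iw_i\xi_i$, both of which are bounded, it gives
\[
d_0\,\E X\le L_1\,\E[|Y|X]\le\tfrac12d_0\,\E X+O\Big(\Prob\Big[|Y|>\frac{d_0}{2L_1}\Big]\Big).
\]
The summands of $Y$ are independent and centred, with ranges of length $w_i/\eps$. Hoeffding's inequality \cite{hoeffding} gives $\Prob[|Y|>y]\le2\exp(-2\eps^2y^2/H)$. The claim follows from \eqref{global}, with $a=\eps^2d_0^2/(2L_1^2)$.
\end{proof}

\begin{remark}
For many equal stakes, the decay under this rule is no faster than exponential. Fix $y>0$ with $g(y)>c(y)$. Let a contract quote $y$ for everyone if all $N$ players join, and $0$ otherwise. Joining is optimal, and the level is $(1-\eps)^Nm(y)$.
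\end{remark}

\subsection{Leaked allocations}

In \cite{mac}, passthrough is dominant whenever nobody can hold two consecutive slots. Against a ring this condition is not enough.

\begin{example}\label{leak}
Let $N>K$ and let $\alpha$ be a uniformly random injection, so that holdouts pass through. Players first decide whether to join a contract that makes no payments. Then, with probability $\pi$, the allocation is announced before quotes are fixed.

Fix $y_0>0$ with $g(y_0)>c(y_0)$. If $\alpha$ is announced, the contract quotes $y_0$ for each member whose slot is followed by a member's, and $0$ for the other members. If not, it quotes $y$ for all members. A player holds each slot with probability $1/N$. If all other strategic players join, each neighbour of his is a member with probability $1-\eps$. His gain from joining is thus $(K+1)/N$ times
\[
\pi(1-\eps)\Big(g(y_0)-\frac K{K+1}c(y_0)\Big)-(1-\pi)\,c(y).
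\]
This is positive when $y$ is a small constant multiple of $\sqrt\pi$. The expected value of $m$ met by an order is then
\[
(1-\pi)(1-\eps)\,m(y)+\pi(1-\eps)^2m(y_0)=\Omega(\sqrt\pi),
\]
independently of $N$. Rare leaks finance manipulation in the batches that do not leak.
\end{example}

\subsection{Changing markets and per-slot pricing}

The exact constants use the one-dimensional expansion \eqref{taylor}. The upper bounds on the orders of magnitude need much less.

\begin{proposition}
Suppose that a state $\sigma$ is announced before each batch, and that the sequence of states is independent of the types and unaffected by play. Let quotes lie in a compact subset of a normed space containing $0$. Suppose that the expected payoff of $i$, given the state and the quotes, is
\[
w_i\Big(e_\sigma+\sum_jw_jg_\sigma(q_j)-c_\sigma(q_i)\Big).
\]
Assume that $e_\sigma$ is bounded, that $c_\sigma(0)=0$, and that $c_\sigma,g_\sigma,m_\sigma$ are continuous and satisfy \eqref{global} with common constants. If holdouts play a dominant quote $q_i^*(\sigma)$ in each state, then Proposition \ref{uniform} holds.
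\end{proposition}
\begin{proof}
Both $e_\sigma$ and $c_\sigma(q_i^*(\sigma))$ are independent of $\xi_i$. Lemma \ref{ineq} therefore holds with $\E c_\sigma(q_i^*(\sigma))$ in place of $c(q_i^*)$. The bounds \eqref{static} hold in each state, and the proof of Proposition \ref{uniform} uses only these, the lemma and \eqref{global}.
\end{proof}

Subject to the common constants, this covers exogenous changes in the liquidity curve and reference price, and orders that are visible before quoting. It also covers a separate price for each execution position: take $q$ to be the vector of the $K+1$ displacements from $x_\oracle$, with the root mean square norm, and let $c$, $g$ and $m$ be averages over slots. In all these cases the lottery must still be drawn after the quotes are fixed.

\end{document}
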